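# Near-Optimal $\mathcal H_2$ Reduction of Gaussian Families of Systems with a Single Pseudo-Optimal Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** $\mathcal H_2$ pseudo-optimal reduction projects a transfer function onto a subspace fixed by shifts and tangential directions. We ask how much is lost when one such subspace has to serve a whole family of systems. The families considered consist of stable, strictly proper rational matrices that depend affinely on finitely many Gaussian parameters. For every $q\ge1$ and $0<\eta\le1$, we prove that there is one two-sided cumulative reduction, with complex interpolation data and order at most $c\,q\log^2(2/\eta)$, whose root mean square error is at most $1+\eta$ times that of reducing every member globally optimally to order $q$. The constant $c$ is large but absolute. A factor of order $\log(1/\eta)$ is necessary, and one-sided reduction admits no bound independent of the numbers of inputs and outputs. In the error-free case, every linear space of models of degree at most $q$ lies in a cumulative reduction space of order at most $2q$. The factor $2$ is optimal in general, and it drops to $1$ for at most two inputs or at most two outputs.

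## 1 Introduction

Large-scale models are often needed for many values of uncertain gains, loads or sensor weights. The $\mathcal H_2$ optimal reduced model depends on these parameters nonlinearly, and finding it is a nonconvex problem for each of their values. It is therefore attractive to choose the interpolation data once and to reuse them.

Pseudo-optimal reduction suits this purpose. For given shifts and directions, the pseudo-optimal rational Krylov (PORK) algorithm returns the orthogonal projection onto a subspace of reduced models [15]. The cumulative reduction (CURE) scheme composes such steps, on the input side or on the output side [10]. Seiwald, Castagnotto, Stykel and Lohmann [14] extended PORK and CURE to differential-algebraic equations (DAEs). They stress that the result is only as good as the subspace, and accordingly optimize the subspace for the system at hand.

For parametric systems, interpolation data common to all parameter values have been optimized in a mean square sense [1]. That theory gives first-order optimality conditions, but no comparison with the best reduced models of the individual members. In approximation theory, linear and nonlinear methods have been compared for certain random functions in wavelet and trigonometric bases [3]. For constant matrices, a linear space of rank at most $q$ is covered, in suitable bases, by $q$ rows and $q$ columns [6, 7], and the resulting factor $2$ is optimal [5]. Related row and column decompositions occur in the noncommutative Khintchine inequalities [12]. These results do not address reduced models whose poles may move with the parameters.

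Here we compare one fixed pseudo-optimal subspace with the memberwise global optimum. The main result, Theorem 4, states that for affine Gaussian families the freedom to adapt poles and directions to each member is worth only a bounded factor in the order, at any fixed relative tolerance. The bound does not depend on the full order, the pole locations, or the numbers of inputs, outputs and parameters. To our knowledge, no such bound was known even for scalar systems.

Section 2 collects the required facts on cumulative reduction. Section 3 settles the error-free case and formulates the general problem. Section 4 shows that a single step makes progress as long as the optimum has not been reached, and Section 5 shows how to remove superfluous steps. The two are combined in Section 6. The examples in Section 7 give lower bounds.

## 2 Fundamentals of Cumulative Reduction

A *model* is a strictly proper rational $p\times m$ matrix with complex coefficients and all poles in the open left half-plane. For a DAE, the model is the strictly proper part of the transfer function, the polynomial part being retained exactly as in [14]. We write $\deg G$ for the McMillan degree, $\|G\|$ for the norm of the Hardy space $\mathcal H_2$, and
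$$e_q(G)=\inf\{\|G-R\| : R\text{ a model},\ \deg R\le q\}.$$
The function $e_q$ is $1$-Lipschitz, and $e_{q+q'}(G+G')\le e_q(G)+e_{q'}(G')$. For matrices and operators, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{S_r}$ are the operator, Hilbert–Schmidt and Schatten norms. Singular values are denoted by $\gamma_1\ge\gamma_2\ge\dots$ and are continued by zeros.

For a rational matrix $F$, let $[F]$ be the sum of its principal parts at the poles in the open left half-plane. If $F$ is square integrable on the imaginary axis, then $[F]$ is its orthogonal projection onto $\mathcal H_2$. Let $\mathcal O$ be the ring of rational functions $f$ with $[f]=0$. The Hankel map $H_Gu=[Gu]$, $u\in\mathcal O^m$, has rank $\deg G$.

A shift $\sigma$ with $\operatorname{Re}\sigma>0$ and a unit vector $r$ define the elementary factor
$$\theta(s)=I-\frac{2\operatorname{Re}\sigma}{s+\bar\sigma}\,rr^*,\qquad \theta^{-1}(s)=I+\frac{2\operatorname{Re}\sigma}{s-\sigma}\,rr^* .$$
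An *all-pass of order $k$* is a product $\Theta$ of $k$ such factors. Shifts may be repeated. The matrix $\Theta$ is unitary on the imaginary axis, and $\Theta^{-1}$ has entries in $\mathcal O$. The orthogonal projector $\Pi_\Theta$ of $\mathcal H_2^p$ onto $\Theta\mathcal H_2^p$ has corank $k$.

**Definition 1.** Let $\Theta_l$ and $\Theta_r$ be all-passes of sizes $p$ and $m$. The *residual* of a model $G$ is $G_\perp=[\Theta_l^{-1}G\,\Theta_r^{-1}]$. The *CURE space* $\mathcal K=\mathcal K(\Theta_l,\Theta_r)$ consists of the models with $G_\perp=0$. Its order, $\operatorname{ord}\mathcal K$, is the sum of the orders of $\Theta_l$ and $\Theta_r$.

The space $\mathcal K$ is the finite-dimensional orthogonal complement of $\Theta_l\mathcal H_2\Theta_r$. The pseudo-optimal model $P_{\mathcal K}G$, that is, the orthogonal projection of $G$ onto $\mathcal K$, satisfies
$$G=P_{\mathcal K}G+\Theta_l\,G_\perp\Theta_r,\qquad \|G-P_{\mathcal K}G\|=\|G_\perp\|. \tag{1}$$
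For $\Theta_l=I$, these are the PORK subspace and the error factorization used in [14].

Reductions can be composed. The residual of $G_\perp$ for $(\Theta_l',\Theta_r')$ is the residual of $G$ for $(\Theta_l\Theta_l',\Theta_r'\Theta_r)$. An *input step* $(I,\theta)$ and an *output step* $(\theta,I)$ lower $\|G\|^2$ by the *gains*
$$2\operatorname{Re}\sigma\,|G(\sigma)r|^2\qquad\text{and}\qquad 2\operatorname{Re}\sigma\,|r^*G(\sigma)|^2, \tag{2}$$
respectively. Transposition exchanges the two kinds of steps.

**Lemma 1.**

(a) $\deg G-\operatorname{ord}\mathcal K\le\deg G_\perp\le\deg G$. In particular, the elements of $\mathcal K$ have degree at most $\operatorname{ord}\mathcal K$, and $e_q(G_\perp)\le e_q(G)$.

(b) If the unit vector $r$ lies in the image of the leading Laurent coefficient of $G$ at a pole $\lambda$, then the output step with data $(-\bar\lambda,r)$ lowers $\deg G$ by one.

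(c) For every model $R$ there are all-passes $\Theta_l,\Theta_r$, each of order $\deg R$, with $[\Theta_l^{-1}R]=0$ and $[R\,\Theta_r^{-1}]=0$.

*Proof.* We have
$$H_{G_\perp}u=[\Theta_l^{-1}H_G(\Theta_r^{-1}u)]. \tag{3}$$
The space $\theta^{-1}\mathcal O^m=\{u: r^*u(-\bar\sigma)=0\}$ has codimension one. On $p\times1$ models, the kernel of $y\mapsto[\theta^{-1}y]$ is spanned by $r/(s+\bar\sigma)$. Hence each step lowers the rank of the Hankel map by zero or one. Since $G\mapsto G_\perp$ is a linear contraction, (a) follows.

For (b), let the pole have order $j$, and let the leading coefficient map $v$ to $r$. Choose a polynomial $\varphi$ with $\varphi(\lambda)=1$ that cancels all other poles of $G$. Then $H_G\big((s-\lambda)^{j-1}\varphi v\big)=r/(s-\lambda)$. Thus the kernel above lies in the image of $H_G$, and the rank drops. Part (c) follows by repeating (b), for $R$ and for $R^{\mathrm T}$. ∎

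## 3 Reduction with Fixed Interpolation Data

### 3.1 Linear Spaces of Reduced Models

We begin with families whose members can all be reduced to order $q$ without error. Part (a) of the next theorem applies Flanders' argument [6] to Hankel maps.

**Theorem 1.** *Let $\mathcal L$ be a complex linear space of models of degree at most $q$.*

*(a) $\mathcal L$ is contained in a CURE space of order at most $2q$.*

*(b) If $\min(m,p)\le2$, then $\mathcal L$ is contained in a CURE space of order at most $q$.*

*Proof.* (a) Let $R\in\mathcal L$ have the largest degree $k$, and choose $u_1,\dots,u_k$ such that the $H_Ru_j$ are independent. Let $G\in\mathcal L$ and $u\in\ker H_R$. For $t\ne0$, the image of $H_{R+tG}$ contains $H_Gu$ and all $H_{R+tG}u_j$. If $H_Gu\notin\operatorname{im}H_R$, these $k+1$ vectors would be independent for small $t$, which is impossible. So $H_G$ maps $\ker H_R$ into $\operatorname{im}H_R$.

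Take $\Theta_l,\Theta_r$ for $R$ from Lemma 1(c). Then $\Theta_r^{-1}\mathcal O^m\subset\ker H_R$, and $[\Theta_l^{-1}y]=0$ for $y\in\operatorname{im}H_R$. By (3), $G_\perp=0$.

(b) We use induction on $q$, the case $\mathcal L=\{0\}$ being trivial. By (a), $\mathcal L$ is finite-dimensional. Let $\lambda$ be a pole of some element, and let $j$ be its highest order in $\mathcal L$. The coefficients $G^\sharp$ of $(s-\lambda)^{-j}$ form a nonzero linear space of matrices.

If all of them have rank at most one, the nonzero ones share their column space or their row space. Otherwise they have full rank $2$ on a dense subset. In both cases, possibly after transposition, one unit vector $r$ lies in $\operatorname{im}G^\sharp$ for a dense set of $G\in\mathcal L$. By Lemma 1(b), one fixed step gives $\deg G_\perp\le q-1$ on this set. By semicontinuity of the rank, the same holds on all of $\mathcal L$. Now apply the induction hypothesis to the space of residuals. ∎

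**Remark 1.** Let $T$ be any complex linear reduction map whose values have degree at most $q$. Theorem 1, applied to its range, gives one CURE space of order at most $2q$ with $\|G-P_{\mathcal K}G\|\le\|G-TG\|$ for every $G$.

### 3.2 Gaussian Families

**Definition 2.** A *Gaussian family* is a random model
$$\mathbf G=G_0+\xi_1G_1+\dots+\xi_nG_n,$$
where the $G_i$ are models of equal size and the $\xi_i$ are independent real standard Gaussian variables. Its *memberwise optimal error* and its *error in a CURE space* $\mathcal K$ are defined by
$$\varepsilon_q(\mathbf G)^2=\mathbb E\,e_q(\mathbf G)^2,\qquad \delta(\mathcal K)^2=\mathbb E\|\mathbf G-P_{\mathcal K}\mathbf G\|^2=\sum_{i=0}^n\|(G_i)_\perp\|^2 .$$

Arbitrary means and covariances of the parameters are covered. One example is a DAE with a fixed stable pencil whose input matrix or output matrix is Gaussian. Another is the linearization of a parametric model with respect to Gaussian perturbations.

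The residual $\mathbf G_\perp$ is again a Gaussian family, and $\varepsilon_q(\mathbf G_\perp)\le\varepsilon_q(\mathbf G)$. Our aim is to bring $\delta(\mathcal K)$ close to $\varepsilon_q(\mathbf G)$ with an order proportional to $q$.

## 4 The Gain of a Single Step

By (2), the supremum of the mean gain over all single steps is
$$\mu=\sup_{\operatorname{Re}\sigma>0}2\operatorname{Re}\sigma\,\max\Big\{\Big\|\sum_{i=0}^nG_i(\sigma)^*G_i(\sigma)\Big\|_{\rm op},\ \Big\|\sum_{i=0}^nG_i(\sigma)G_i(\sigma)^*\Big\|_{\rm op}\Big\}.$$
We show that memberwise optimization achieves little when $\mu$ is small. The tool is a pair of weighted Hankel operators of a classical type, see [11, Chapter 6]. If $g$ is the impulse response of $G$, let $\Phi_G$ and $\Psi_G$ be the integral operators on $L_2(0,\infty)$ with the matrix kernels
$$\frac{(tt')^{1/4}}{t+t'}\,g(t+t')\qquad\text{and}\qquad (tt')^{-1/4}g(t+t').$$

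**Lemma 2.** *For models $G,R$ of equal size, we have $\operatorname{rank}\Psi_R\le\deg R$ and*
$$\langle\Phi_G,\Psi_R\rangle_F=\langle G,R\rangle,\qquad\|\Psi_R\|_F^2=\pi\|R\|^2,\qquad\|\Phi_G\|_F^2=\tfrac\pi8\|G\|^2, \tag{4}$$
$$\|\Phi_G\|_{\rm op}^2\le\pi\sup_{\operatorname{Re}\sigma>0}2\operatorname{Re}\sigma\,\|G(\sigma)\|_{\rm op}^2 . \tag{5}$$

*Proof.* For $R=C(sI-A)^{-1}B$, the kernel of $\Psi_R$ is the product of $t^{-1/4}Ce^{At}$ and $t'^{-1/4}e^{At'}B$. This gives the rank bound. For (4), substitute $v=t+t'$. The integral of $(t(v-t))^\beta$ over $0<t<v$ equals $v$, $\pi$ and $\pi v^2/8$ for $\beta=0$, $-\frac12$ and $\frac12$, respectively.

For (5), let $a,b$ be continuous vector functions with compact support in $(0,\infty)$. Put $\hat a(\sigma)=\int_0^\infty t^{1/4}a(t)e^{-\sigma t}\,dt$ with $\sigma=x+\imath y$, and define $\hat b$ likewise. Plancherel's theorem gives
$$\int_{\mathbb R}\hat a(\sigma)^*G(\sigma)\hat b(\bar\sigma)\,dy=2\pi\iint(tt')^{1/4}a(t)^*g(t+t')b(t')\,e^{-2x(t+t')}\,dt\,dt'.$$
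The integral of the right-hand side over $x>0$ is $\pi\langle\Phi_Gb,a\rangle$. Similarly,
$$\int_0^\infty\!\!\int_{\mathbb R}|\hat a(\sigma)|^2(2x)^{-1/2}\,dy\,dx=\pi^{3/2}\|a\|^2_{L_2}.$$
If $\kappa$ is the supremum in (5), then $\|G(\sigma)\|_{\rm op}\le\kappa^{1/2}(2x)^{-1/2}$. The Cauchy–Schwarz inequality now gives $|\langle\Phi_Gb,a\rangle|\le(\pi\kappa)^{1/2}\|a\|_{L_2}\|b\|_{L_2}$. ∎

We also need the noncommutative Khintchine inequality of Lust-Piquard, with Buchholz's constant.

**Theorem 2 ([2]).** *For Hilbert–Schmidt operators $\Phi_1,\dots,\Phi_n$, independent real standard Gaussian variables $\xi_i$ and an integer $\ell\ge1$,*
$$\mathbb E\Big\|\sum_i\xi_i\Phi_i\Big\|_{S_{2\ell}}^{2\ell}\le(2\ell-1)!!\,\max\Big\{\operatorname{tr}\Big(\sum_i\Phi_i^*\Phi_i\Big)^{\ell},\ \operatorname{tr}\Big(\sum_i\Phi_i\Phi_i^*\Big)^{\ell}\Big\}.$$

**Lemma 3.** *Let $\mathbf G$ be a Gaussian family with $\delta^2=\mathbb E\|\mathbf G\|^2$ and single-step gain $\mu$. For all integers $q\ge1$ and $\ell\ge2$,*
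$$\delta^2-\varepsilon_q(\mathbf G)^2\le30\,\ell\,(q\mu)^{1-1/\ell}\,\delta^{2/\ell}.$$

*Proof.* Let $G$ be a model, and let $R\neq0$ have degree at most $q$. Lemma 2 and Hölder's inequality give
$$\|G\|^2-\|G-R\|^2\le\frac{|\langle G,R\rangle|^2}{\|R\|^2}\le\pi\sum_{j\le q}\gamma_j(\Phi_G)^2\le\pi q^{1-1/\ell}\|\Phi_G\|_{S_{2\ell}}^2 . \tag{6}$$

Write $\Phi_i=\Phi_{G_i}$. Apply (5) to the block column and to the block row formed by $G_0,\dots,G_n$. It shows that $\sum_{i\ge0}\Phi_i^*\Phi_i$ and $\sum_{i\ge0}\Phi_i\Phi_i^*$ have norm at most $\pi\mu$. By (4), their traces are at most $\pi\delta^2$. So the traces of their $\ell$-th powers, and of the $\ell$-th powers of their partial sums, are at most $\omega^{2\ell}$, where
$$\omega^2=\pi\mu^{1-1/\ell}\delta^{2/\ell}.$$
In particular $\|\Phi_0\|_{S_{2\ell}}\le\omega$. Theorem 2 and $(2\ell-1)!!\le\ell^\ell$ yield
$$\mathbb E\|\Phi_{\mathbf G}\|_{S_{2\ell}}^2\le(1+\sqrt\ell)^2\omega^2\le3\ell\omega^2 .$$
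Take the supremum over $R$ in (6), then the expectation, and use $3\pi^2<30$. ∎

Lemma 3 suggests choosing steps greedily, as in CUREd SPARK [10, 14] and adaptive Fourier decomposition [13]. On its own, however, it leads to an order bound that grows with $\log(\delta/\varepsilon_q)$. The next section provides the means to remove this factor.

## 5 Compression of a One-Sided Space

### 5.1 A Gramian Adapted to the $\mathcal H_2$ Error

We recall the matrix version of the Adamjan–Arov–Krein theorem. Here $H_G$ is regarded as an operator from the Hardy space of the left half-plane to $\mathcal H_2^p$.

**Theorem 3 ([8]).** *For every model $G$ and every $k\ge0$, there is a model $R$ with $\deg R\le k$ and $\|H_G-H_R\|_{\rm op}=\gamma_{k+1}(H_G)$.*

To pass from this theorem to the $\mathcal H_2$ norm, we replace the controllability Gramian by the solution of a determinant maximization. The choice follows the pattern of D-optimal design [9].

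**Lemma 4.** *Let $A\in\mathbb C^{N\times N}$ be asymptotically stable and $(A,B)$ controllable. There is a matrix $M\succ0$ with the following property. For any matrix $C$ with $N$ columns, define*
$$G=C(sI-A)^{-1}B,\qquad \Gamma x=C(sI-A)^{-1}M^{1/2}x\in\mathcal H_2\quad(x\in\mathbb C^N).$$
*Then, for every $k\ge0$:*

*(a) $\sum_{j>k}\gamma_j(\Gamma)^2\le e_k(G)^2$;*

*(b) some all-pass $\Theta$ of order at most $k$ satisfies $\|\Pi_\Theta\Gamma\|_{\rm op}\le\gamma_{k+1}(\Gamma)$;*

*(c) some model $R$ of degree at most $k$ satisfies $\|G-R\|^2\le N\gamma_{k+1}(\Gamma)^2$.*

*Proof.* Let $\mathcal C$ be the closed convex cone of Hermitian matrices $W$ with $A^*W+WA\preceq0$. It consists of positive semidefinite matrices and contains definite ones. Its elements satisfy $e^{A^*t}We^{At}\preceq W$ for $t\ge0$. Hence $\operatorname{tr}B^*WB=0$ implies $We^{At}B=0$ for all $t\geq 0$, and so $W=0$ by controllability. Therefore $\operatorname{tr}B^*WB$ dominates a positive multiple of $\|W\|_{\rm op}$ on $\mathcal C$.

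It follows that $\operatorname{tr}B^*WB-\log\det W$ attains its minimum on $\mathcal C$ at some $W_0\succ0$. Put $M=W_0^{-1}$. Differentiating along $tW_0$ and along $W_0+tW$ gives
$$\operatorname{tr}B^*M^{-1}B=N,\qquad\operatorname{tr}MW\le\operatorname{tr}B^*WB\quad(W\in\mathcal C). \tag{7}$$

(a) Let $\deg R\le k$, and choose $\Theta$ of order at most $k$ with $[\Theta^{-1}R]=0$. Since $[f(s)(sI-A)^{-1}]=f(A)(sI-A)^{-1}$ for $f\in\mathcal O$, there is a matrix $C_\perp$ with
$$[\Theta^{-1}C(sI-A)^{-1}]=C_\perp(sI-A)^{-1}. \tag{8}$$
The observability Gramian $W$ of $(A,C_\perp)$ belongs to $\mathcal C$. As $\Pi_\Theta$ has corank at most $k$, (7) gives
$$\sum_{j>k}\gamma_j(\Gamma)^2\le\|\Pi_\Theta\Gamma\|_F^2=\operatorname{tr}MW\le\operatorname{tr}B^*WB=\|[\Theta^{-1}(G-R)]\|^2\le\|G-R\|^2 .$$

(b) Since $W_0\in\mathcal C$, we can write $AM+MA^*=-\tilde B\tilde B^*$. Then $M$ is the controllability Gramian of $(A,\tilde B)$. So the Hankel operator of $C(sI-A)^{-1}\tilde B$ equals $\Gamma J$ with $JJ^*=I$. Theorem 3 gives a model $\tilde R$ of degree at most $k$ with $\|\Gamma J-H_{\tilde R}\|_{\rm op}=\gamma_{k+1}(\Gamma)$. Choose $\Theta$ with $[\Theta^{-1}\tilde R]=0$ by Lemma 1(c). Then $\Pi_\Theta H_{\tilde R}=0$, and (b) follows.

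(c) For this $\Theta$, let $R=P_{\mathcal K(\Theta,I)}G$. By (1), (b) and (7),
$$\|G-R\|^2=\|\Pi_\Theta\Gamma M^{-1/2}B\|_F^2\le N\gamma_{k+1}(\Gamma)^2.\qquad∎$$

### 5.2 From One Sample to the Whole Family

The matrix $M$ does not depend on $C$, so $\Gamma$ is linear in $C$. This permits Gaussian integration by parts. From now on, $\zeta_0,\dots,\zeta_n$ are independent circular complex Gaussian variables with $\mathbb E|\zeta_i|^2=1$.

**Lemma 5.** *Let $\Gamma_0,\dots,\Gamma_n$ be linear maps from $\mathbb C^N$ to a Hilbert space, and let $\tau>0$. Put*
$$\Gamma=\sum_i\zeta_i\Gamma_i,\qquad U=\tau(\tau I+\Gamma\Gamma^*)^{-1},\qquad V=\tau(\tau I+\Gamma^*\Gamma)^{-1}.$$
*Then*
$$\mathbb E\sum_i\operatorname{tr}(\Gamma_i^*U\Gamma_iV)=\tau\,\mathbb E\operatorname{tr}(I-V).$$

*Proof.* We have $\tau(I-V)=\Gamma^*U\Gamma$, and hence $\tau\operatorname{tr}(I-V)=\sum_i\bar\zeta_i\operatorname{tr}(\Gamma_i^*U\Gamma)$. The Wirtinger derivative of $U\Gamma$ is
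$$\partial_{\zeta_i}(U\Gamma)=U\Gamma_i-\tau^{-1}U\Gamma_i\Gamma^*U\Gamma=U\Gamma_iV .$$
The function $U\Gamma$ and its first derivatives are bounded. The rule $\mathbb E\,\bar\zeta_if=\mathbb E\,\partial_{\zeta_i}f$ therefore applies and proves the claim. ∎

**Lemma 6.** *Let $F_0,\dots,F_n$ lie in a space $\mathcal K(I,\Theta)$ of order $N$. Let $\beta^2=\mathbb E\,e_q(\sum_i\zeta_iF_i)^2$ and $\tau>0$. Then there is a CURE space $\mathcal K'$ with*
$$\operatorname{ord}\mathcal K'\le8\,(q+\beta^2/\tau),\qquad\sum_i\|F_i-P_{\mathcal K'}F_i\|^2\le N\tau .$$

*Proof.* We may assume that not all $F_i$ vanish. By Lemma 1(a), the block column of the $F_i$ has degree at most $N$. A minimal realization of it gives $F_i=C_i(sI-A)^{-1}B$ with a common controllable pair $(A,B)$ of order at most $N$. Let $\Gamma_i$ be the operator of Lemma 4 for $C_i$. In the notation of Lemma 5, put
$$d=\operatorname{tr}(I-V)=\sum_j\frac{\gamma_j(\Gamma)^2}{\tau+\gamma_j(\Gamma)^2},\qquad h=\frac1\tau\sum_i\operatorname{tr}(\Gamma_i^*U\Gamma_iV).$$
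Lemmas 5 and 4(a) give $\mathbb Eh=\mathbb Ed\le q+\beta^2/\tau$. Fix a value of $\zeta$ for which
$$d+h\le2(q+\beta^2/\tau).$$

*Output steps.* Let $k$ be the number of indices with $\gamma_j(\Gamma)^2>\tau$. Then $k\le2d$. Lemma 4(b) gives an all-pass $\Theta_l$ of order at most $k$ whose projector $\Pi=\Pi_{\Theta_l}$ satisfies $\|\Pi\Gamma\|_{\rm op}^2\le\tau$. For $y=\Pi x$ we obtain $\langle U^{-1}y,y\rangle\le2\|y\|^2$. Consequently,
$$\|y\|^4=|\langle x,y\rangle|^2\le\langle Ux,x\rangle\langle U^{-1}y,y\rangle\le2\langle Ux,x\rangle\|y\|^2,$$
which means that $U\succeq\Pi/2$.

Let $\Pi'$ be the spectral projector of $\Gamma^*\Gamma$ for $[0,\tau]$. It has corank $k$, and $V\succeq\Pi'/2$. Thus
$$\sum_i\|\Pi\,\Gamma_i\Pi'\|_F^2\le4\tau h. \tag{9}$$

*Input steps.* Let $\hat F$ be the block column of the residuals $[\Theta_l^{-1}F_i]$. By (8), it has a realization with the same pair $(A,B)$. Its operator $\hat\Gamma$ from Lemma 4 satisfies $\|\hat\Gamma x\|^2=\sum_i\|\Pi\Gamma_ix\|^2$. Hence (9) gives $\sum_{j>k}\gamma_j(\hat\Gamma)^2\le4\tau h$. The number $k'$ of indices with $\gamma_j(\hat\Gamma)^2>\tau$ is therefore at most $k+4h$.

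By Lemma 4(c), some model $\hat R$ of degree at most $k'$ satisfies $\|\hat F-\hat R\|^2\le N\tau$. Choose $\Theta_r$ of order at most $k'$ with $[\hat R\,\Theta_r^{-1}]=0$. Then
$$\sum_i\|[\Theta_l^{-1}F_i\Theta_r^{-1}]\|^2=\|[(\hat F-\hat R)\Theta_r^{-1}]\|^2\le N\tau .$$
The order of $\mathcal K'=\mathcal K(\Theta_l,\Theta_r)$ is at most $2k+4h\le4(d+h)$. ∎

## 6 Near-Optimal Reduction with a Single Subspace

### 6.1 Reaching the Optimum up to a Constant

We now play Lemma 3 against Lemma 6. Balancing refinement with coarsening in this way is an idea from adaptive wavelet methods [4].

**Lemma 7.** *Let $\mathbf X=\sum_{i=0}^n\zeta_iG_i$, let $q\ge1$, and let $\alpha>0$ satisfy $\varepsilon_q(\mathbf X)\le\alpha$. Then some CURE space satisfies $\operatorname{ord}\mathcal K\le10^6q$ and $\delta(\mathcal K)\le86\,\alpha$.*

*Proof.* Splitting the $\zeta_i$ into real and imaginary parts shows that $\mathbf X$ is a Gaussian family, with $\delta(\mathcal K)^2=\sum_i\|(G_i)_\perp\|^2$. Put $\rho=\alpha^2/q$ and
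$$\mathcal J(\mathcal K)=\rho\operatorname{ord}\mathcal K+\delta(\mathcal K)^2 .$$
Choose $\mathcal K=\mathcal K(\Theta_l,\Theta_r)$ with $\mathcal J(\mathcal K)\le\inf\mathcal J+\rho$, and write $\delta=\delta(\mathcal K)$.

*The error.* By the choice of $\mathcal K$, no further step has a mean gain above $2\rho$. Lemma 3 with $\ell=2$, applied to $\mathbf X_\perp$, gives $\delta^2-\alpha^2\le60\sqrt2\,\alpha\delta$. Hence $\delta\le(1+60\sqrt2)\alpha\le86\alpha$.

*The order.* Let $N$ be the order of $\Theta_r$. Put
$$Y_i=[\Theta_l^{-1}G_i],\qquad F_i=P_{\mathcal K(I,\Theta_r)}Y_i .$$
Then $\sum_i\|Y_i-F_i\|^2=\delta^2$. By Lemma 1(a) and the Lipschitz property of $e_q$, the quantity $\beta$ of Lemma 6 is at most $\alpha+\delta\le87\alpha$. Apply that lemma with $\tau=\rho/4$, and let $\mathcal K(\Theta_l',\Theta_r')$ be the resulting space.

We discard $\Theta_r$ and form $\mathcal K''=\mathcal K(\Theta_l\Theta_l',\Theta_r')$. The residual of $G_i$ for $\mathcal K''$ is the residual of $Y_i$ for $(\Theta_l',\Theta_r')$. Therefore
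$$\operatorname{ord}\mathcal K''\le\operatorname{ord}\mathcal K-N+8q+\frac{32\beta^2}{\rho},\qquad\delta(\mathcal K'')^2\le\big(\delta+\sqrt{N\tau}\big)^2\le2\delta^2+\frac{N\rho}2 .$$
Since $\mathcal J(\mathcal K'')\ge\mathcal J(\mathcal K)-\rho$, it follows that
$$N\le2+16q+\frac{64\beta^2+2\delta^2}{\rho}\le(18+64\cdot87^2+2\cdot86^2)\,q<5\cdot10^5q .$$
By transposition, the order of $\Theta_l$ obeys the same bound. ∎

### 6.2 Reaching the Optimum up to $1+\eta$

The following theorem is our main result.

**Theorem 4.** *There is an absolute constant $c$ with the following property. For every Gaussian family $\mathbf G$, every integer $q\ge1$ and every $0<\eta\le1$, there is a deterministic CURE space $\mathcal K$ such that*
$$\operatorname{ord}\mathcal K\le c\,q\log^2(2/\eta)\qquad\text{and}\qquad\mathbb E\|\mathbf G-P_{\mathcal K}\mathbf G\|^2\le(1+\eta)^2\;\mathbb E\inf_{\deg R\le q}\|\mathbf G-R\|^2 .$$

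*Proof.* Write $\varepsilon=\varepsilon_q(\mathbf G)$.

*The case $\varepsilon=0$.* By Lemma 2 and semicontinuity of the rank, $e_q(G)=0$ implies $\operatorname{rank}\Psi_G\le q$. For a minimal realization, both factors of the kernel of $\Psi_G$ have full rank, so $\deg G\le q$. Thus $\deg\mathbf G\le q$ almost surely. On the span of the $G_i$, the condition $\deg\le q$ is the vanishing of homogeneous polynomials, namely minors of the Hankel map. It therefore holds on the whole complex span, and Theorem 1 applies.

*A constant factor.* Let $\varepsilon>0$, and let $\mathbf G'$ be an independent copy of $\mathbf G$. The centred family $\mathbf G-G_0$ has the law of $(\mathbf G-\mathbf G')/\sqrt2$. Subadditivity gives
$$\varepsilon_{2q}(\mathbf G-G_0)\le\sqrt2\,\varepsilon,\qquad e_{3q}(G_0)\le(1+\sqrt2)\,\varepsilon .$$
The family $\mathbf X=\sum_{i\ge0}\zeta_iG_i$ has the law of
$$\zeta_0G_0+\big((\mathbf G-G_0)+\imath(\mathbf G'-G_0)\big)/\sqrt2 .$$
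Hence $\varepsilon_{7q}(\mathbf X)\le(3+\sqrt2)\varepsilon$. The errors $\delta(\mathcal K)$ are the same for $\mathbf X$ and $\mathbf G$. Lemma 7 thus provides a CURE space of order at most $7\cdot10^6q$ with $\delta\le400\,\varepsilon$.

*Greedy completion.* We add single steps as long as the current error satisfies $\delta>(1+\eta)\varepsilon$. In this situation,
$$x=\frac{\delta^2-\varepsilon^2}{\delta^2}\ge\frac\eta2 .$$
Let $\ell=1+\lceil\log(2/\eta)\rceil$. Then $x^{1/(\ell-1)}\ge1/e$ and $(30\ell)^{1/(\ell-1)}\le60$. Lemma 3, applied to the current residual of $\mathbf G$, yields
$$\frac{q\mu}{\delta^2}\ge\Big(\frac{x}{30\ell}\Big)^{1+1/(\ell-1)}\ge\frac{x}{1800\,e\,\ell}>\frac{x}{5000\,\ell}.$$
So some step lowers $\delta^2-\varepsilon^2$ by at least the fraction $1/(5000\,\ell q)$.

This excess is initially at most $400^2\varepsilon^2$, and it exceeds $2\eta\varepsilon^2$ until the process stops. Hence at most $1+5000\,\ell q\log(8\cdot10^4/\eta)$ steps are added. ∎

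For a bounded number of inputs, the one-sided subspaces of [14] suffice, provided that repeated shifts are admitted.

**Corollary 1.** *Theorem 4 holds with a PORK space $\mathcal K(I,\Theta)$ of order at most $c\,m\,q\log^2(2/\eta)$.*

*Proof.* Let $b=\det\Theta_l$. For each elementary factor, $\theta/\det\theta$ has entries in $\mathcal O$, and so has $\Theta_l/b$. Hence $\mathcal K(\Theta_l,\Theta_r)\subset\mathcal K(I,b\,\Theta_r)$. The order of the all-pass $bI_m$ is $m$ times that of $\Theta_l$. ∎

**Remark 2.** If the $G_i$ have real coefficients, one may take the real part of the impulse response of $P_{\mathcal K}\mathbf G$. This gives a real reduced model of at most twice the order, with no larger error.

## 7 Examples and Lower Bounds

All examples have $G_0=0$ and $G_i=\sqrt2\,E_i/(s+1)$ with constant real matrices $E_i$, so that $\|G_i\|=\|E_i\|_F$.

For a CURE space $\mathcal K$, let $\Pi$ and $\Pi'$ project orthogonally onto the complements of the spans of its output and input directions. Then $\Pi\Theta_l^{-1}=\Pi$ and $\Theta_r^{-1}\Pi'=\Pi'$. Passing to the residual replaces $E_i$ by $\Theta_l^{-1}(-1)E_i\Theta_r^{-1}(-1)$. Therefore
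$$\delta(\mathcal K)^2\ge\sum_i\|\Pi E_i\Pi'\|_F^2 . \tag{10}$$
Each term is at least $\|E_i\|_F^2-\|(I-\Pi)E_i\|_F^2-\|E_i(I-\Pi')\|_F^2$. If $\sum_iE_iE_i^*\preceq I$ and $\sum_iE_i^*E_i\preceq I$, we obtain
$$\delta(\mathcal K)^2\ge\sum_i\|E_i\|_F^2-\operatorname{ord}\mathcal K . \tag{11}$$

### 7.1 The Factor Two

We use the matrix spaces of Derksen and Makam [5]. Let $E_i:\Lambda^k\mathbb C^{2k+1}\to\Lambda^{k+1}\mathbb C^{2k+1}$ be exterior multiplication by the $i$-th basis vector, divided by $\sqrt{k+1}$. Both sums preceding (11) equal the identity, and every nonzero combination of the $E_i$ has rank $q=\binom{2k}{k}$. By (11), a CURE space containing all $G_i$ has order at least
$$\binom{2k+1}{k}=\frac{2k+1}{k+1}\,q .$$
So the factor $2$ in Theorem 1(a) cannot be replaced by a smaller constant. For $k=1$, a space of $3\times3$ models of degree at most $2$ needs order $3$. Padding with zeros shows that Theorem 1(b) fails whenever $m,p\ge3$.

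### 7.2 The Dependence on the Tolerance

Let $b=\lfloor1/\eta\rfloor$ and $m=p=n=qb$, and let the $E_i$ be the diagonal matrix units. Split the diagonal into $q$ blocks of length $b$, and keep the entry of largest modulus in each block. This shows that
$$\varepsilon_q^2\le n-q\,a_b,\qquad a_b=\mathbb E\max_{i\le b}\xi_i^2=(2+o(1))\log b .$$
If $\delta(\mathcal K)\le(1+\eta)\varepsilon_q$, then $\delta(\mathcal K)^2\le\varepsilon_q^2+3\eta n$. By (11),
$$\operatorname{ord}\mathcal K\ge q\,(a_b-3)=(2+o(1))\,q\log(1/\eta)\qquad(\eta\to0).$$
In particular, Theorem 4 cannot hold for $\eta=0$ with any bounded order ratio.

The same matrices show that some assumption on the distribution is needed. If the parameter vector is a uniformly chosen coordinate vector, every member has degree one. A common exact CURE space nevertheless needs order $n$.

### 7.3 The Need for Both Sides

Let $m=p$. Let the $E_i$ be the $m$ matrix units of the first row together with the $m$ matrix units of the first column. Every member has degree at most $2$, so $\varepsilon_2=0$.

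For a one-sided space, $\Pi=I$ or $\Pi'=I$, and (10) gives $\delta(\mathcal K)^2\ge m-\operatorname{ord}\mathcal K$. Thus input PORK and output PORK each need order $m$, whereas one step on each side is exact. The linear dependence on $m$ in Corollary 1 is therefore necessary.

## 8 Conclusions

For families that depend affinely on Gaussian parameters, one fixed two-sided cumulative reduction comes within any prescribed factor $1+\eta$ of memberwise globally optimal $\mathcal H_2$ reduction in the root mean square sense. The price is a factor in the order that depends on $\eta$ only. For linear spaces of reduced models the optimal uniform factor is $2$, and it is $1$ for at most two inputs or at most two outputs.

Theorem 4 is an existence result, and the constant from our proof is too large to guide the choice of order in practice. The exact dependence on the tolerance, which lies between $\log(1/\eta)$ and $\log^2(1/\eta)$, remains open.
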